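# If All You Have Is Sum, Here Is the Bill

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a single Graph Neural Network (GNN) has to serve graphs of all sizes. Rosenbluth, Tönshoff and Grohe showed that Sum aggregation then cannot replace Mean or Max, although on features in $[0,1]$ a Sum-GNN of size $O(1/\varepsilon)$ approximates either one within $\varepsilon$. Their separation does not say how large the unavoidable error is, or whether it survives when Sum is helped by other aggregations.

We answer both questions. For features in $[0,C]$, the optimal error of a ReLU Sum-GNN that aggregates $W$ numbers in total is exactly $C/(2W+2)$ for Max, whatever its depth and size. For Mean, the optimal error at size $s$ is $C\cdot2^{-\Theta(s)}$. For the median and every other rational quantile it is again exactly $C/(2W+2)$, even with arbitrary Lipschitz updates and free use of all remaining quantiles. Finally, among Mean, Max and the rational quantiles from the median upwards, none can be replaced by Sum together with all the others, already on featureless graphs.

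## 1 Introduction

A message passing GNN repeatedly updates the state of every vertex from an aggregate of the states of its neighbours. The usual aggregations are Sum, Mean and Max, and the median is used for robustness [Chen et al., 2021]. For telling apart graphs of bounded size, Sum is as strong as any of them [Xu et al., 2019; Morris et al., 2019].

The situation is different for *uniform* expressivity, where one network must approximate a function on graphs of every size. Rosenbluth, Tönshoff and Grohe [2023], henceforth RTG, proved that Sum-GNNs subsume neither Mean-GNNs nor Max-GNNs on unbounded features. They also proved that adding Mean or Max to Sum increases expressivity even on featureless graphs. Two gaps remain.

1. The separation is qualitative. As the feature range $C$ grows, the error of each fixed network becomes unbounded. No lower bound is given in terms of the resources of the network. The known upper bounds are linear in $C/\varepsilon$ for one aggregation, and exponential in the depth for a whole GNN. RTG leave open whether they can be lowered.
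2. The separation concerns Sum alone. It does not exclude that Sum and Max together replace Mean, or that the three standard aggregations together replace the median.

We therefore ask: which aggregations can stand in for which, and at what cost?

### 1.1 Our Contribution

Call the number of coordinates that a GNN aggregates by Sum or Mean, counted over all layers, its *bandwidth*. Our results concern vertex-level functions on undirected graphs, and allow arbitrary real weights.

- **Mean is cheap.** In Section 3 we show that the least size of a Sum-GNN approximating Mean within $\varepsilon$ on $[0,C]^d$ is $\Theta(d\log(C/\varepsilon))$. The lower bound is a tight form of Theorem 5.1 of RTG. The upper bound improves theirs exponentially, and makes the simulation of whole Mean-GNNs polynomial in the depth.
- **Max is not.** In Section 4 we show that the optimal error for Max at bandwidth $W$ is exactly $C/(2\lfloor W/d\rfloor+2)$, so extra layers and neurons gain nothing. The optimal size is $\Theta(dC/\varepsilon)$, and simulating Max-GNNs requires a blow-up exponential in the depth. Together with Section 3, this settles the question of RTG.
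- **No discount for the median.** In Section 5 we obtain the exact error $C/(2W+2)$ for every rational quantile. The lower bound allows Mean, Max, all other quantiles, and arbitrary Lipschitz updates.
- **Nobody is redundant.** In Section 6 we let $A$ and $B$ be any sets of aggregations taken from Mean and the rational quantiles of level in $[\frac12,1]$. On featureless graphs, Sum with $A$ subsumes Sum with $B$ if and only if $B\subseteq A$. For this family, the separation of RTG is the case $A=\emptyset$.

The proofs are in the appendix.

### 1.2 Related Work

The closest work is RTG; see also [Rosenbluth, 2025]. From RTG we take the observation that a ReLU Sum-GNN behaves piecewise polynomially on a parameterized family of graphs, and the unary encoding that approximates Max. Later work on uniform expressivity treats targeted messages [Grohe and Rosenbluth, 2024], logics for Mean aggregation [Schönherr and Lutz, 2025], polynomial counting [Sälzer et al., 2026] and activation functions [Barceló et al., 2026]. Kuusisto and Lutz [2026] give a survey. To our knowledge, this literature contains neither tight bounds for simulating one aggregation by another nor the separations for quantiles.

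Lower bounds for a single aggregation step are known in terms of the size of the multiset [Wagstaff et al., 2019; Corso et al., 2020]. Lower bounds for deep GNNs are known in terms of the size of the graph [Loukas, 2020; Aamand et al., 2022]. Our bounds are in terms of accuracy, and allow any number of rounds of real-valued messages.

We also use three familiar tools: iterated folding by ReLU networks [Telgarsky, 2016; Yarotsky, 2017], unfolding into trees [Angluin, 1980], and the pigeonhole argument behind Dirichlet's theorem and Siegel's lemma.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|x|$ for the maximum norm of a vector $x$. For a multiset $y_1\le\dots\le y_k$ and $0<q<1$, the *$q$-quantile* is
$$Q_q=\tfrac12\big(y_{\lceil qk\rceil}+y_{\lfloor qk\rfloor+1}\big).$$
Thus $Q_{1/2}$ is the usual median. We put $Q_1=\mathrm{Max}$. Min and the quantiles below the median are obtained from the others by negating inputs and output. We therefore work with
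$$\mathbb A=\{\mathrm{Mean}\}\cup\{Q_q: q\in\mathbb Q\cap[\tfrac12,1]\}.$$

### 2.1 Graphs and Templates

Graphs are finite, simple and undirected. They have no isolated vertices, so all aggregations are defined. Every vertex $v$ has a feature $Z(v)$ and a neighbourhood $N(v)$. A graph is *featureless* if all features equal $1$.

A *template* $T$ consists of a finite set of *types*, a feature $Z(\tau)$ for each type, and multiplicities $\mu(\tau,\sigma)\in\mathbb N$. We read $\mu(\tau,\sigma)$ as the number of neighbours of type $\sigma$ that a vertex of type $\tau$ has. We require that $\mu(\tau,\sigma)>0$ if and only if $\mu(\sigma,\tau)>0$, and that every degree $\sum_\sigma\mu(\tau,\sigma)$ is positive. Multiplicities that we do not list are zero.

### 2.2 Feedforward Neural Networks

An *FNN* is a directed acyclic network in which each non-input node applies ReLU or the identity to a real affine combination of its predecessors. Its *size* is its number of nodes.

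### 2.3 Graph Neural Networks

Layer $t$ of an $L$-layer GNN $\mathcal N$ has an update map $f_t$ and a finite set of *channels*. A channel is a pair of an aggregation $g\in\mathbb A\cup\{\mathrm{Sum}\}$ and a coordinate $i$. Its value at $v$ is $g$ applied to the multiset $\{h^{t-1}(w)_i:w\in N(v)\}$. Writing $a^t(v)$ for the vector of channel values, we set
$$h^0(v)=Z(v),\qquad h^t(v)=f_t\big(h^{t-1}(v),a^t(v)\big),\qquad \mathcal N(G,v)=h^L(v).$$

In a *GNN* the maps $f_t$ are FNNs, and the *size* $|\mathcal N|$ is the sum of their sizes. In a *Lipschitz GNN* they are arbitrary Lipschitz maps. An *$A$-GNN* uses only aggregations from the set $A$. The *bandwidth* is the total number of Sum and Mean channels. It is at most the size.

In the model of RTG, a layer applies one aggregation to every coordinate. This is a special case of ours, so our lower bounds apply to it. Our Sum-GNNs can be brought into that form by adding ignored channels, which at most doubles the size.

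Composing the updates shows that the *history* $(h^0(v),\dots,h^t(v))$ of a vertex equals
$$F_t\big(Z(v),a^1(v),\dots,a^t(v)\big).\tag{1}$$
The map $F_t$ does not depend on the graph. It is an FNN for a GNN, and Lipschitz for a Lipschitz GNN.

A GNN also runs on a template, where type $\tau$ aggregates $\mu(\tau,\sigma)$ copies of the state of each type $\sigma$. The next lemma lets us prove lower bounds on templates.

**Lemma 2.1.** *For every template $T$, type $\tau$ and number $L$ there is a finite tree $G$ with root $v$ such that $\mathcal N(G,v)=\mathcal N(T,\tau)$ for every Lipschitz GNN $\mathcal N$ with at most $L$ layers. The neighbours of $v$ have the multiplicities, features and degrees that $T$ prescribes for the neighbours of $\tau$.*

### 2.4 Expressivity

A class of GNNs *approximates* a vertex function $f$ if, for every $\varepsilon>0$, one of its members is within $\varepsilon$ of $f$ at all vertices of all graphs under consideration. It *subsumes* another class if it approximates every function that the other class approximates.

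For an aggregation $g$, applied coordinatewise, we use two measures of error. The first is
$$\operatorname{err}_X(\mathcal N,g)=\sup_{G,v}\big|\mathcal N(G,v)-g\{Z(w):w\in N(v)\}\big|,$$
over all graphs with features in $X$. The second is
$$\operatorname{err}^{\deg}_C(\mathcal N,g)=\sup_{G,v}\big|\mathcal N(G,v)-g\{\deg(w):w\in N(v)\}\big|,$$
over all featureless graphs and all vertices whose neighbours have degree at most $C$.

## 3 Mean Comes Cheap

A Sum-GNN obtains the sum $S$ of the neighbours' features and the degree $k$, and has to divide one by the other. The difficulty is that $k$ is unbounded. We fold $S$ repeatedly at scale $k$, and then undo the folds at scale $1$.

**Lemma 3.1.** *For every $m\ge1$ there is an FNN of size $O(m)$ whose output is within $2^{-m}$ of $S/k$ on all inputs $(S,k)$ with $k\ge1$ and $|S|\le k$.*

For the lower bound, the stars of RTG suffice. For $k\ge1$ and $c\in[0,C]^d$, the graph $G_{k,c}$ has:

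- vertices $u,v_1,\dots,v_k$;
- edges $\{u,v_i\}$ for $i\in[k]$;
- features $Z(u)=0$ and $Z(v_i)=c$.

**Theorem 3.2.** *Let $0<\varepsilon\le C/4$.*

1. *There is a two-layer Sum-GNN $\mathcal N$ of bandwidth $d+1$ and size $O(d\log(C/\varepsilon))$ with $\operatorname{err}_{[0,C]^d}(\mathcal N,\mathrm{Mean})\le\varepsilon$.*
2. *Every Sum-GNN $\mathcal N$ with $|\mathcal N(G_{k,c},u)-c|\le\varepsilon$ for all $k$ and $c$ has size at least $d\log_2\frac{C}{2\varepsilon}$.*

The next theorem removes the exponential dependence on depth from Theorem 4.2 of RTG.

**Theorem 3.3.** *Let $\mathcal M$ be an $L$-layer Mean-GNN whose states have dimension at most $d$ and whose updates are $\Lambda$-Lipschitz, where $\Lambda\ge2$. For every $0<\varepsilon\le1$ there is a Sum-GNN of size*
$$O\big(|\mathcal M|+dL\,(L\log\Lambda+\log(1/\varepsilon))\big)$$
*that is within $\varepsilon$ of $\mathcal M$ on all graphs whose feature coordinates lie in $[0,1]$.*

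## 4 Max Is Paid in Full

We state the upper bound for all quantiles at once. For Max, it is the construction of RTG with steeper thresholds.

**Lemma 4.1.** *Let $q\in[\frac12,1]$ be rational, $W\in\mathbb N$ and $\delta>0$. There is a two-layer Sum-GNN $\mathcal N$ of bandwidth $W$ and size $O(W+1)$ with $\operatorname{err}_{[0,C]}(\mathcal N,Q_q)\le \frac{C}{2W+2}+\delta$.*

Stars cannot give a matching lower bound, because the centre of a deep GNN can run a binary search with its leaves. We need graphs in which a vertex serves neighbours with different maxima. Fix vectors $x_1\le\dots\le x_n$, ordered coordinatewise. For $K\ge1$, the template $T_K$ has:

- types $u_1,\dots,u_n$ and $v_1,\dots,v_n$;
- multiplicities $\mu(u_j,v_i)=K^i$ and $\mu(v_i,u_j)=K^j$ whenever $i+j>n$;
- features $Z(u_j)=0$ and $Z(v_i)=x_{n+1-i}$.

The neighbours of $u_j$ carry the features $x_1,\dots,x_j$, so their maximum is $x_j$. The argument has two steps.

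1. For large $K$, all states are polynomials in $K$. If a linear combination of the channel values is nonzero at $u_j$, then it has the same leading term at $u_{j+1},\dots,u_n$.
2. The combinations that vanish at $u_j$ therefore form a descending chain of subspaces, which can drop at most $W$ times at bandwidth $W$. A bounded output can change only where the chain drops.

**Lemma 4.2.** *Let $\mathcal N$ be a Sum-GNN of bandwidth at most $n-2$. There is $j\in[n-1]$ such that either $|\mathcal N(T_K,u_j)|\to\infty$ as $K\to\infty$, or $\mathcal N(T_K,u_j)=\mathcal N(T_K,u_{j+1})$ for all large $K$.*

**Theorem 4.3.** *Let $\mathcal N$ range over the Sum-GNNs of bandwidth at most $W$, of any depth and size. Then*
$$\inf_{\mathcal N}\ \operatorname{err}_{[0,C]^d}(\mathcal N,\mathrm{Max})=\frac{C}{2\lfloor W/d\rfloor+2}.$$
*For $\varepsilon\le C/4$, the least size of a Sum-GNN with error at most $\varepsilon$ is $\Theta(dC/\varepsilon)$.*

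In particular, Theorem 3.3 has no counterpart for Max.

**Corollary 4.4.** *For every $L$ there is an $L$-layer Max-GNN $\mathcal M$ of size $O(L)$, with one-dimensional states and $2$-Lipschitz updates, such that every Sum-GNN within $\varepsilon<\frac12$ of $\mathcal M$ on features in $[0,1]$ has bandwidth at least $2^L$.*

## 5 Sum, Mean and Max Do Not Add Up to Median

We now give the network much more power. It may use any Lipschitz updates, and any number of channels for quantiles other than the target. Those channels do not count towards the bandwidth. We use the template with:

- types $v_1,\dots,v_n$, and $u_M$ for every $M\in[k]^n$;
- multiplicities $\mu(u_M,v_i)=M_i$ and $\mu(v_i,u_M)=1$;
- features $Z(u_M)=0$ and $Z(v_i)=\frac{i-1}{n-1}C$.

All types $v_i$ receive the same channel values in every layer. Hence the differences between their messages are bounded independently of $k$, although the messages themselves may be huge. A small integer combination of these messages nearly cancels, and we use it to move the target quantile unnoticed.

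**Theorem 5.1.** *Let $q\in[\frac12,1)$ be rational. Every Lipschitz GNN $\mathcal N$ of bandwidth at most $W$ that has no $Q_q$ channel satisfies*
$$\operatorname{err}_{[0,C]}(\mathcal N,Q_q)\ge\frac{C}{2W+2}.$$

By Lemma 4.1 this bound is exact, and two-layer ReLU Sum-GNNs already approach it. When $C$ is a multiple of $W+1$, the proof uses only integer features. Letting $C$ grow gives the following.

**Corollary 5.2.** *On graphs with features in $\mathbb N$, Lipschitz $\{\mathrm{Sum},\mathrm{Mean},\mathrm{Max}\}$-GNNs do not subsume Median-GNNs.*

## 6 Every One of Them Is Needed

We turn to featureless graphs, where the values to be aggregated are degrees.

### 6.1 Mean Is Needed

For integers $C\ge2$ and $a,b\ge1$, we use the template with:

- types $u,v,v',w$;
- multiplicities $\mu(u,v)=a$, $\mu(u,v')=b$ and $\mu(v',w)=C-1$;
- reverse multiplicities $\mu(v,u)=\mu(v',u)=\mu(w,v')=1$.

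**Theorem 6.1.** *Let $C\ge2$ be an integer. Every GNN $\mathcal N$ of size $s$ that has no Mean channel satisfies*
$$\operatorname{err}^{\deg}_C(\mathcal N,\mathrm{Mean})\ge\frac{C-1}{2\cdot81^s}.$$

### 6.2 Each Quantile Is Needed

The argument of Section 5 no longer applies, since vertices of different degrees receive different sums. Moreover, choosing multiplicities that cancel certain messages may change those very messages. We avoid this circularity by constructing the template layer by layer.

**Theorem 6.2.** *Let $q\in[\frac12,1]$ be rational. Let $\mathcal N$ be a Lipschitz GNN with $L$ layers, bandwidth $W$ and no $Q_q$ channel. Put $n=2LW+2$, and let $C=n\Delta$ for an integer $\Delta\ge2n$. Then*
$$\operatorname{err}^{\deg}_C(\mathcal N,Q_q)\ge\frac{C}{8LW+8}.$$

### 6.3 The Complete Picture

**Theorem 6.3.** *Let $A,B\subseteq\mathbb A$. On featureless graphs, $(A\cup\{\mathrm{Sum}\})$-GNNs subsume $(B\cup\{\mathrm{Sum}\})$-GNNs if and only if $B\subseteq A$.*

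Thus no finite subfamily of $\mathbb A$ suffices to replace the rest.

To see how tight the featureless bounds are, prepend a layer that computes degrees to the networks of Theorem 3.2 and Lemma 4.1. This matches Theorem 6.1 up to the constant in the exponent, and Theorem 6.2 up to a factor $O(L)$. We leave open whether that factor is necessary, and whether the exact formula of Theorem 4.3 persists with Mean channels or other activations. Our lower bounds for Mean rely on piecewise-linear updates: for fixed $C$, division is itself Lipschitz on the relevant domain.

## References

- A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko and J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.
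- L. Chen, J. Li, Q. Peng, Y. Liu, Z. Zheng and C. Yang. Understanding structural vulnerability in graph convolutional networks. IJCAI, 2021.
- G. Corso, L. Cavalleri, D. Beaini, P. Liò and P. Veličković. Principal neighbourhood aggregation for graph nets. NeurIPS, 2020.
- M. Grohe and E. Rosenbluth. Are targeted messages more effective? LICS, 2024.
- A. Kuusisto and C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.
- E. Rosenbluth. *On the Uniform Expressivity of Graph Neural Networks*. Dissertation, RWTH Aachen University, 2025.
- E. Rosenbluth, J. Tönshoff and M. Grohe. Some might say all you need is sum. IJCAI, 2023. arXiv:2302.11603.
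- M. Sälzer, P. Bergsträßer and A. W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393, 2026.
- M. Schönherr and C. Lutz. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145, 2025.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. ICML, 2019.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## A Proofs

### Proofs for Section 2

**Proof of Lemma 2.1.** Let $R=\max(L,2)$. The root has type $\tau$, and it has $\mu(\tau,\sigma)$ children of each type $\sigma$. A non-root vertex of type $\rho$ and depth less than $R$ gets $\mu(\rho,\sigma)$ children of each type $\sigma$, except that it gets one fewer of its parent's type. This is possible because $\mu$ has symmetric support. Each vertex carries the feature of its type.

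Every vertex of depth less than $R$ now has the prescribed neighbours. By induction on $t$, every vertex of depth at most $R-t$ has the state of its type after $t$ layers. ∎

We will also use the following observation, which goes back to RTG. Suppose that the features of a template are fixed and its multiplicities are polynomials in a parameter $K$. Then the value of every FNN node of a Sum-GNN, at every type, agrees with a polynomial for all large $K$. Indeed, Sum aggregation and affine maps preserve this property, and so does ReLU, since a polynomial has an eventually constant sign. We identify each such value with its polynomial.

### Proofs for Section 3

**Proof of Lemma 3.1.** For $b\ge0$ define
$$\operatorname{cl}(s,b)=\max(-b,\min(s,b))=\mathrm{ReLU}(s+b)-\mathrm{ReLU}(s-b)-b.$$
This function is $1$-Lipschitz in $b$. The FNN first computes
$$S_0=S,\qquad S_{i+1}=2|S_i|-k\qquad(0\le i<m).$$
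It then computes, in reverse order,
$$y_m=0,\qquad y_i=\operatorname{cl}\Big(S_i,\frac{1+y_{i+1}}2\Big),$$
and outputs $y_0$. Its size is $O(m)$.

Put $z_i=S_i/k$, so that $z_{i+1}=2|z_i|-1$. By induction, all $z_i$ and all $y_i$ lie in $[-1,1]$. Since $k\ge1$,
$$z_i=\operatorname{cl}(kz_i,|z_i|)=\operatorname{cl}\Big(S_i,\frac{1+z_{i+1}}2\Big).$$
Hence $|y_i-z_i|\le\frac12|y_{i+1}-z_{i+1}|$. As $|y_m-z_m|\le1$, we get $|y_0-S/k|\le2^{-m}$. ∎

**Proof of Theorem 3.2.** (1) The first layer has no channels, and maps a feature $x$ to $(1,\,2x_1/C-1,\dots,2x_d/C-1)$. The second layer sums these coordinates and obtains $(k,S_1,\dots,S_d)$, where $k$ is the degree and $|S_i|\le k$. It applies Lemma 3.1 to each pair $(S_i,k)$ and rescales each result by $y\mapsto C(1+y)/2$. The error is at most $C2^{-m-1}$, so $m=\lceil\log_2\frac C{2\varepsilon}\rceil$ suffices.

(2) Let $s=|\mathcal N|$, and let $A$ be the vector of all channel values at $u$. The ReLU nodes at $u$ have at most $2^s$ on/off patterns. Since $Z(u)=0$, by (1) each pattern $\pi$ determines a linear map $\lambda_\pi$ and a vector $b_\pi\in\mathbb R^d$ such that the output is $\lambda_\pi(A)+b_\pi$ whenever $\pi$ occurs.

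Fix $c$, and view the star as a template with two types and parameter $k$. For large $k$ the pattern $\pi$ is constant. Each entry of $A$ is $k$ times a coordinate of a leaf state, so it is a polynomial with zero constant term. The same holds for the entries of $\lambda_\pi(A)$. These entries are bounded by assumption, so they vanish, and $|b_\pi-c|\le\varepsilon$.

Thus $2^s$ cubes of side $2\varepsilon$ cover $[0,C]^d$, which gives $2^s(2\varepsilon)^d\ge C^d$. ∎

**Proof of Theorem 3.3.** When all features are zero, all vertices have the same state $c^t$ after layer $t$ of $\mathcal M$, and $c^t$ does not depend on the graph. Mean is $1$-Lipschitz, so on the graphs in question $|h^t(v)-c^t|\le\Lambda^t$. Put $R=2\Lambda^L$ and $\eta=\varepsilon/R$.

The Sum-GNN begins with an extra layer that appends a coordinate $1$. All later layers keep this coordinate, and summing it gives the degree $k$. Consider a Mean channel for coordinate $i$ in layer $t$, and let $S$ be the corresponding sum. We apply Lemma 3.1, with $m=\lceil\log_2(R/\eta)\rceil$, to the pair $\big((S-kc_i^{t-1})/R,\ k\big)$. If the result is $y$, we pass $c_i^{t-1}+Ry$ to $f_t$ in place of the mean. This is within $\eta$ of the mean of the simulated states, provided those states are within $R$ of $c^{t-1}$.

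Let $e_t$ be the largest simulation error after layer $t$, so $e_0=0$. If $e_{t-1}\le1$, the proviso holds and $e_t\le\Lambda(e_{t-1}+\eta)$. By induction,
$$e_t\le\eta(\Lambda+\dots+\Lambda^t)\le2\eta\Lambda^t\le\varepsilon\le1.$$
There are at most $dL$ Mean channels, and each costs $O(m)=O(L\log\Lambda+\log(1/\varepsilon))$ nodes. ∎

### Proofs for Section 4

**Proof of Lemma 4.1.** Put $\Delta=C/(W+1)$ and assume, without loss of generality, that $\delta<\Delta$. Let $\operatorname{clip}(y)=\min(1,\max(0,y))$, and for $i\in[W]$ let $\rho_i(x)=\operatorname{clip}((x-i\Delta)/\delta)$.

Say that $b\in[0,1]^W$ *encodes* $y\in[0,C]$ if $b_i=0$ whenever $y\le i\Delta$, and $b_i=1$ whenever $y\ge i\Delta+\delta$. We claim that then
$$\Big|\Delta\Big(\tfrac12+\sum_ib_i\Big)-y\Big|\le\frac\Delta2+\delta.\tag{2}$$
If $j\Delta<y<j\Delta+\delta$ for some $j\in[W]$, then $\sum_ib_i\in[j-1,j]$. Otherwise $\sum_ib_i$ is an integer $j$ with $j\Delta\le y\le(j+1)\Delta$. Both cases give (2).

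The first layer has no channels and prepares $W$ messages. The second layer sums them. Let the neighbours' features be $y_1\le\dots\le y_k$. For $q=1$, the numbers $b_i=\operatorname{clip}(\sum_j\rho_i(y_j))$ encode the maximum, and we apply (2).

For $q=\alpha/\beta<1$ with positive integers $\alpha,\beta$, channel $i$ computes
$$s_i=\sum_j\big(\alpha-\beta(1-\rho_i(y_j))\big).$$
By the definition of $\rho_i$,
$$\alpha k-\beta\,\#\{j:y_j<i\Delta+\delta\}\ \le\ s_i\ \le\ \alpha k-\beta\,\#\{j:y_j\le i\Delta\},$$
and both bounds are integers. This yields the following.

- If $y_{\lceil qk\rceil}\le i\Delta$ then $s_i\le0$, and if $y_{\lceil qk\rceil}\ge i\Delta+\delta$ then $s_i\ge1$. So the numbers $\operatorname{clip}(s_i)$ encode $y_{\lceil qk\rceil}$.
- If $y_{\lfloor qk\rfloor+1}\le i\Delta$ then $s_i\le-1$, and if $y_{\lfloor qk\rfloor+1}\ge i\Delta+\delta$ then $s_i\ge0$. So the numbers $\operatorname{clip}(s_i+1)$ encode $y_{\lfloor qk\rfloor+1}$.

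The network outputs the average of the two estimates given by (2). ∎

For Lemma 4.2 we need a definition. A sequence $p_1,\dots,p_n\in\mathbb R[K]^D$ is *coherent* if the following holds for every linear form $\lambda$ with real coefficients and all $j<j'$: if $\lambda(p_j)$ is non-constant, then $\lambda(p_{j'})$ has the same leading term, coefficient included. The sequence is *strictly coherent* if, in addition, all entries have zero constant term. In that case $\lambda(p_j)$ is non-constant as soon as it is nonzero. Sequences of constant vectors are coherent, and coordinate projections preserve coherence.

**Lemma A.1.** *If $p_1,\dots,p_n$ is coherent, then the sequence $s_j=\sum_{i=n-j+1}^nK^ip_i$, $j\in[n]$, is strictly coherent.*

*Proof.* The constant terms vanish because $i\ge1$. Suppose that $\lambda(s_j)\ne0$, and let $\ell$ be the largest index with $\lambda(p_\ell)\ne0$. Then $\ell>n-j$. For $i<\ell$, the polynomial $\lambda(p_i)$ is either constant or has the leading term of $\lambda(p_\ell)$. In both cases $K^i\lambda(p_i)$ has smaller degree than $K^\ell\lambda(p_\ell)$. Hence, for every $j'\ge j$, the leading term of $\lambda(s_{j'})$ is that of $K^\ell\lambda(p_\ell)$. ∎

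**Lemma A.2.** *Let $s_1,\dots,s_n$ be strictly coherent, let $z_1,\dots,z_n$ be real vectors, and let $F$ be an FNN. Then the sequence $F(z_j,s_j)$, $j\in[n]$, is coherent.*

*Proof.* Fix $j<j'$. We show that for each node of $F$ there are a linear form $\lambda$ and reals $b,b'$ such that the node has value $\lambda(s_j)+b$ on input $(z_j,s_j)$ and value $\lambda(s_{j'})+b'$ on input $(z_{j'},s_{j'})$.

This holds for input nodes and is preserved by affine combinations. Now apply ReLU to such a pair of values. There are three cases.

- If $\lambda(s_{j'})=0$, then $\lambda(s_j)=0$ as well. Both results are constants, and we take the zero form.
- If $\lambda(s_{j'})\to-\infty$, then $\lambda(s_j)$ is zero or tends to $-\infty$. Again both results are constants.
- If $\lambda(s_{j'})\to+\infty$, the value at $j'$ is unchanged. At $j$, either $\lambda(s_j)\to+\infty$ and the value is unchanged, or $\lambda(s_j)=0$ and the result is $\lambda(s_j)+\mathrm{ReLU}(b)$. We keep $\lambda$.

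Every linear combination of the outputs of $F$ therefore has such a representation. If it is non-constant at $j$, then $\lambda(s_j)\neq0$, and strict coherence gives the same leading term at $j'$. ∎

**Proof of Lemma 4.2.** We show by induction on $t$ that the histories up to layer $t$ are coherent along $u_1,\dots,u_n$, and also along $v_1,\dots,v_n$. For $t=0$ they are constants.

For the step, let $p_i$ list the values that $v_i$ contributes to the channels of layers $1,\dots,t$. It is a projection of the history of $v_i$ up to layer $t-1$, so $p_1,\dots,p_n$ is coherent. By the definition of $T_K$,
$$\big(a^1(u_j),\dots,a^t(u_j)\big)=\sum_{i=n-j+1}^nK^ip_i.$$
By Lemma A.1 these vectors are strictly coherent. By (1) and Lemma A.2 the histories of the $u_j$ are coherent. The multiplicities are symmetric under exchanging the letters $u$ and $v$, so the same argument applies to the $v_j$. This completes the induction.

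Let $W\le n-2$ be the bandwidth, and let $s_j\in\mathbb R[K]^W$ list all channel values at $u_j$. We have shown that $s_1,\dots,s_n$ is strictly coherent. So the spaces $U_j=\{\lambda:\lambda(s_j)=0\}$ satisfy $U_1\supseteq\dots\supseteq U_n$. Their dimensions lie in $\{0,\dots,W\}$, and hence $U_j=U_{j+1}$ for some $j$.

For this $j$ and every $\lambda$, the polynomials $\lambda(s_j)$ and $\lambda(s_{j+1})$ are either both zero, or both non-constant with the same leading term. Thus $\lambda(s_j)+b$ and $\lambda(s_{j+1})+b$ have the same eventual sign for every real $b$. Also, $u_j$ and $u_{j+1}$ have the same feature. Induction over the nodes of $F_L$ now shows that each node has the values $\lambda(s_j)+b$ and $\lambda(s_{j+1})+b$ with a common $\lambda$ and a common $b$.

If $\lambda\notin U_j$ for some output coordinate of $\mathcal N$, that coordinate tends to $\pm\infty$ at $u_j$. Otherwise the outputs at $u_j$ and $u_{j+1}$ coincide. ∎

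**Proof of Theorem 4.3.** Put $m=\lfloor W/d\rfloor+1$. For the upper bound, apply Lemma 4.1 to each coordinate with $m-1$ channels, and let $\delta\to0$.

For the lower bound, put $n=dm+1\ge W+2$. Choose a chain from $x_1=(0,\dots,0)$ to $x_n=(C,\dots,C)$ in which each step raises one coordinate by $C/m$. The target at $u_j$ is $x_j$. By Lemmas 4.2 and 2.1, the error is either infinite or at least $\frac12|x_{j+1}-x_j|=\frac C{2m}$.

Finally, error at most $\varepsilon\le C/4$ forces $\lfloor W/d\rfloor\ge\frac C{2\varepsilon}-1\ge\frac C{4\varepsilon}$. The size is at least the bandwidth, and Lemma 4.1 gives a matching size. ∎

**Proof of Corollary 4.4.** Let $\phi(x)=1-|2x-1|$. The first layer of $\mathcal M$ applies $\phi$ to the maximum of the neighbours' features. Each further layer applies $\phi$ to the state of the vertex itself. Take $n=2^L+1$ and $x_j=(j-1)2^{-L}$. The outputs of $\mathcal M$ at $u_1,\dots,u_n$ alternate between $0$ and $1$. By Lemmas 4.2 and 2.1, a Sum-GNN of bandwidth at most $2^L-1$ has error at least $\frac12$. ∎

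### Proofs for Section 5

The next two lemmas are also used for Theorem 6.2.

**Lemma A.3.** *Let $\varphi_1,\dots,\varphi_n\in\mathbb R^W$ satisfy $|\varphi_i-\varphi_1|\le D$. Let $\eta>0$ and $B\in\mathbb N$ satisfy*
$$(B+1)^{n-1}>(2nBD/\eta+1)^W.$$
*Then there is a nonzero $r\in\mathbb Z^n$ with $\sum_ir_i=0$, $|r|\le(n-1)B$ and $|\sum_ir_i\varphi_i|\le\eta$.*

*Proof.* Consider the points $\sum_{i=2}^nc_i(\varphi_i-\varphi_1)$ with $c_i\in\{0,\dots,B\}$. They lie in $[-nBD,nBD]^W$, which is covered by at most $(2nBD/\eta+1)^W$ cubes of side $\eta$. So two distinct coefficient vectors $c,c'$ give points in the same cube. Put $r_i=c_i-c_i'$ for $i\ge2$, and $r_1=-\sum_{i\ge2}r_i$. ∎

We next construct multiplicities at which $Q_q$ is sensitive to small changes, while finitely many other quantiles are not. Fix $n\ge2$, a rational $q\in[\frac12,1]$ and a finite set $P\subseteq[\frac12,1]\setminus\{q\}$. Choose a rational $\gamma>0$ such that distinct members of $\{0,1,q,1-q\}\cup P$ differ by more than $4n\gamma$. Call an integer $k$ *admissible* if $qk$ and $\gamma k$ are integers and $\gamma k>1$.

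For admissible $k$ and $\theta\in[n-1]$, define $M^\theta\in\mathbb N^n$ by $M^\theta_1=qk-(\theta-1)\gamma k$ and the following rules.

- If $q<1$, then $M^\theta_i=\gamma k$ for $1<i<n$, and $M^\theta_n=(1-q)k-(n-1-\theta)\gamma k$.
- If $q=1$, then $M^\theta_i=\gamma k$ for $1<i\le\theta$, and $M^\theta_i=0$ for $i>\theta$.

The entries of $M^\theta$ sum to $k$, the first $\theta$ entries sum to $qk$, and every nonzero entry is at least $\gamma k$.

A *$\theta$-shift* is a vector $r\in\mathbb Z^n$ with
$$\sum_ir_i=0,\qquad |r|<\gamma k,\qquad r_{\theta+1}>0,\qquad r_i=0\ \text{ for } i>\theta+1.$$
Every nonzero integer vector with the first two properties is, up to sign, a $\theta$-shift for some $\theta\in[n-1]$. If $q<1$, then $M^\theta+r$ and $M^\theta-r$ have only positive entries. If $q=1$, then $M^\theta+r$ is nonnegative with support $[\theta+1]$.

Write $Q_p(y;M)$ for the $p$-quantile of the multiset with $M_i$ copies of $y_i$ for each $i$.

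**Lemma A.4.** *Let $r$ be a $\theta$-shift and $y\in\mathbb R^n$.*

1. *For $p\in P$, the value $Q_p(y;M)$ is the same for $M=M^\theta$, for $M=M^\theta+r$ and, if $q<1$, for $M=M^\theta-r$.*
2. *If $y_1<\dots<y_n$, then $Q_q(y;M^\theta+r)\ge y_{\theta+1}$ and $Q_q(y;M^\theta)\le\frac12(y_\theta+y_{\theta+1})$. If moreover $q<1$, then $Q_q(y;M^\theta-r)\le y_\theta$.*

*Proof.* (1) If $p=1$, then $q<1$ and all three vectors have full support, so the maxima agree.

Let $p<1$. Then $p\notin\{0,1,q,1-q\}$, since $p=1-q$ would force $p=q=\frac12$. Each vector $M$ in question has $\ell_1$-distance at most $3n\gamma k$ from $(qk,0,\dots,0,(1-q)k)$. Hence, for $I\subseteq[n]$, the fraction $\frac1k\sum_{i\in I}M_i$ is within $3n\gamma$ of a member of $\{0,1,q,1-q\}$ that depends only on $I$. So $\sum_{i\in I}M_i-pk$ is nonzero, and its sign does not depend on the choice of $M$. These signs, for the sets $I=\{i:y_i\le z\}$ with $z\in\mathbb R$, determine both order statistics in the definition of $Q_p$.

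(2) For $q=1$, the two maxima are $y_{\theta+1}$ and $y_\theta$. For $q<1$, the number of elements that are at most $y_\theta$ equals $qk-r_{\theta+1}$ under $M^\theta+r$, equals $qk$ under $M^\theta$, and equals $qk+r_{\theta+1}$ under $M^\theta-r$. Since $qk$ is an integer and $M^\theta_{\theta+1}>0$, the three bounds follow. ∎

**Proof of Theorem 5.1.** Let $n=W+2$, and let $P$ be the set of quantile levels that $\mathcal N$ uses. Let $\Lambda$ be a Lipschitz constant of $F_L$, and put $D=\Lambda C$. Fix $\eta>0$. Since $n-1>W$, some $B$ satisfies the inequality in Lemma A.3. Choose an admissible $k$ with $\gamma k>nB$, and run $\mathcal N$ on the template of Section 5.

Each $v_i$ has exactly one neighbour of every type $u_M$, so all $v_i$ have the same channel values in every layer. Their features differ by at most $C$. By (1), their histories differ by at most $D$.

Let $\varphi_i\in\mathbb R^W$ list the values that $v_i$ contributes to the Sum and Mean channels, padded with zeros if necessary. Lemma A.3 yields, after a possible change of sign, a $\theta$-shift $r$ with $|\sum_ir_i\varphi_i|\le\eta$.

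Both $M^\theta+r$ and $M^\theta-r$ belong to $[k]^n$. Compare the two corresponding types. They have the same feature and the same degree $k$. Their quantile channels agree by Lemma A.4(1), and their Sum and Mean channels differ by at most $2\eta$. By (1), their outputs differ by at most $2\Lambda\eta$. By Lemma A.4(2), their targets differ by at least $C/(W+1)$. With Lemma 2.1 we obtain
$$\operatorname{err}_{[0,C]}(\mathcal N,Q_q)\ge\frac C{2W+2}-\Lambda\eta.$$
Since $\eta>0$ was arbitrary, the theorem follows. ∎

### Proofs for Section 6

**Proof of Theorem 6.1.** Suppose that the error is a finite number $\varepsilon$, and use the template of Section 6.1. The target at $u$ is $(a+bC)/(a+b)$.

Each type has at most two neighbouring types. A quantile channel therefore returns the value of the first, the value of the second, or their midpoint. A *pattern* records, at each of the four types, one such alternative for every quantile channel and the on/off status of every ReLU node. Channels are input nodes of the FNNs, so there are at most $3^{4s}=81^s$ patterns.

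Once a pattern $\pi$ is fixed, the computation consists of affine maps and multiplications by $a$ and $b$. So there is a polynomial $p_\pi$ such that the output at $u$ is $p_\pi(a,b)$ whenever $\pi$ occurs.

Fix $a,b\ge1$. Some pattern $\pi$ occurs at $(ka,kb)$ for infinitely many $k$. The target does not depend on $k$, so the polynomial $k\mapsto p_\pi(ka,kb)$ is bounded on an infinite set of positive integers. It is therefore constant and equal to $p_\pi(0,0)$. Hence
$$\Big|p_\pi(0,0)-\frac{a+bC}{a+b}\Big|\le\varepsilon.$$
The targets are dense in $[1,C]$. So at most $81^s$ closed intervals of length $2\varepsilon$ cover $[1,C]$, which gives the bound. ∎

**Proof of Theorem 6.2.** Let $P$ be the set of quantile levels that $\mathcal N$ uses. Let $k\ge C$ be a large admissible integer, and put $\eta=k^{-L}$. The constants hidden in $O$ and $\Omega$ do not depend on $k$.

*The template.* The types are $u_\theta,u'_\theta$ for $\theta\in[n-1]$, and $v_i,w_i$ for $i\in[n]$. All features are $1$. For $\theta$-shifts $r^\theta$ to be chosen below, put
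$$\mu(u_\theta,v_i)=M^\theta_i,\qquad\mu(u'_\theta,v_i)=M^\theta_i+r^\theta_i.$$
Whenever one of these multiplicities is positive, the reverse multiplicity is $1$. This gives $v_i$ at most $2n-2<\Delta$ neighbours. Put $\mu(w_i,v_i)=1$, and choose $\mu(v_i,w_i)>0$ so that $v_i$ has degree $i\Delta$.

All degrees are at most $k$, and the types $v_i$ have degree at most $C$. The support of $M^\theta+r^\theta$ does not depend on the choice of the $\theta$-shift. So the only multiplicities that depend on the shifts are the $\mu(u'_\theta,v_i)$.

*Choosing the shifts.* We define auxiliary states $\hat h^t$ for all types, revising the shifts as we go. Initially $\hat h^0=1$, and $r^\theta$ is the $\theta$-shift with entry $-1$ at position $1$, entry $1$ at position $\theta+1$, and zeros elsewhere.

Suppose that $\hat h^0,\dots,\hat h^{t-1}$ are defined. Let $\varphi^t_i$ list the values that $v_i$ contributes, according to these states, to the Sum and Mean channels of layers $1,\dots,t$. Call a shift $r$ *$t$-good* if $|\sum_ir_i\varphi_i^t|\le\eta$. A $t$-good shift is also $t'$-good for every $t'<t$.

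For each type other than the $u'_\theta$, obtain $\hat h^t$ by applying layer $t$ to $\hat h^{t-1}$. Then treat each $\theta$ as follows.

- If a $t$-good $\theta$-shift exists, replace $r^\theta$ by one, and set $\hat h^t(u'_\theta)=\hat h^t(u_\theta)$.
- Otherwise keep $r^\theta$, and obtain $\hat h^t(u'_\theta)$ by applying layer $t$ to $\hat h^{t-1}$ with multiplicities $M^\theta+r^\theta$.

Let $T$ be the template with the shifts reached after step $L$. The updates are Lipschitz and the degrees are at most $k$, so $|\hat h^t|=O(k^t)$ by induction.

*The auxiliary states are almost the true states.* We claim that applying layer $t$ to $\hat h^{t-1}$ in $T$ gives $\hat h^t$ up to an error $O(\eta)$. For types other than the $u'_\theta$ there is no error.

If no $t$-good $\theta$-shift exists, then $r^\theta$ is not changed at step $t$ or later. So there is no error at $u'_\theta$ either.

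If a $t$-good $\theta$-shift exists, then the final $r^\theta$ was chosen at a step $t'\ge t$, and is therefore $t$-good. Moreover $\hat h^{t-1}(u'_\theta)=\hat h^{t-1}(u_\theta)$, because either $t=1$ or a $(t-1)$-good $\theta$-shift exists. Both types have degree $k$, so their Sum and Mean channels differ by at most $\eta$. Their quantile channels agree by Lemma A.4(1). As $f_t$ is Lipschitz, the result at $u'_\theta$ is within $O(\eta)$ of $\hat h^t(u_\theta)=\hat h^t(u'_\theta)$. This proves the claim.

Let $e_t$ be the largest distance between $\hat h^t$ and the true states $h^t$ in $T$. Changing all states by at most $e$ changes every channel value by at most $ke$. Hence $e_0=0$ and $e_t=O(ke_{t-1}+\eta)$, which gives
$$e_L=O(k^{L-1}\eta)=O(1/k).$$

*One pair is never separated.* Apply Lemma A.3 to $\varphi^L_1,\dots,\varphi^L_n\in\mathbb R^W$, with $D=O(k^{L-1})$ and $B=\lfloor\gamma k/n\rfloor$. Its hypothesis holds for large $k$, because
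$$(B+1)^{n-1}=\Omega(k^{2LW+1})\qquad\text{and}\qquad(2nBD/\eta+1)^W=O(k^{2LW}).$$
Since $(n-1)B<\gamma k$, we obtain an $L$-good $\theta$-shift for some $\theta$. For this $\theta$ we have $\hat h^L(u'_\theta)=\hat h^L(u_\theta)$, so the true outputs at these two types differ by $O(1/k)$.

By Lemma A.4(2) with $y_i=i\Delta$, their targets differ by at least $\Delta/2$. By Lemma 2.1, the error is at least $\Delta/4-O(1/k)$. Letting $k\to\infty$ gives the bound $\Delta/4=C/(8LW+8)$. ∎

**Proof of Theorem 6.3.** If $B\subseteq A$, the first class contains the second. Otherwise take $g\in B\setminus A$. The function $v\mapsto g\{\deg(w):w\in N(v)\}$ is computed exactly by a Sum layer followed by a $g$ layer. An $(A\cup\{\mathrm{Sum}\})$-GNN has no $g$ channel. Letting $C\to\infty$ in Theorem 6.1 if $g=\mathrm{Mean}$, and in Theorem 6.2 otherwise, shows that its error for this function is infinite. ∎
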